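# Proportional Representation with Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee of $k$ out of $d$ candidates provides justified representation if it leaves no cohesive $1/k$ fraction of the voters without a representative. We study how to find one when each query concerns only $r$ candidates. For queries fixed in advance, the exponent of $d$ in the query complexity was known to lie between $11$ and about $2k/3$ for large $k$. We determine it exactly. It is the solution $h(k)$ of an extremal problem for polynomials, and $\lfloor\sqrt k\rfloor\le h(k)\le\lceil\frac\pi2\sqrt{k+1}\rceil$. The same number is the smallest query size at which the task is possible, even adaptively. When each adaptive query is answered by a single voter and $\frac\pi2\sqrt{k+1}\le r\le k$, the number of voters needed is $d\cdot2^{\Theta(k/r)}$, up to factors polynomial in $k$ and $\log d$.

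## 1 Introduction

Approval-based committee elections are used to fill councils, to select public projects, and to summarize public debate. On deliberation platforms such as Polis, the candidates are statements written by the participants, and each participant votes on only a few of them (Halpern et al., 2023). Sometimes the questionnaires must be prepared in advance. At other times the platform can choose each one in the light of earlier answers.

Formally, a ballot is a vector $x\in\{0,1\}^d$, and the electorate is an unknown distribution $P$ over ballots. For $S\subseteq[d]$, write $|x|_S=\sum_{c\in S}x_c$ and $x^S=\prod_{c\in S}x_c$. We call $\mathbb E[x^S]$ a *moment of order* $|S|$. A committee is a set $W$ of $k<d$ candidates. It provides *justified representation* (JR; Aziz et al., 2017) if
$$u(W,c):=P\big(x_c=1,\ |x|_W=0\big)<1/k\qquad\text{for every }c\notin W .$$

We use the model of Halpern et al. (2023). A query is a set $Q$ of at most $r\le d$ candidates. An *exact* query returns the distribution of $(x_c)_{c\in Q}$. A *sampled* query returns these entries for one fresh voter $x\sim P$, so an exact query can simulate a sampled one. In the *passive* setting, all queries are chosen, possibly at random, before any answer is seen. In the *active* setting, they may depend on earlier answers. We ask how large the queries must be and how many are needed.

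Throughout, $n=k+1$, $H_k=\sum_{j=1}^k1/j$, and $\bar h=\lceil\frac\pi2\sqrt n\,\rceil$. A subscript $k$ in asymptotic notation hides factors that depend only on $k$.

### 1.1 Our Contribution

Pairwise information can conceal a large minority. Fix a candidate $c^\star$, and consider the following electorate, in which each voter decides on the other candidates independently.

| Fraction of voters | Approves $c^\star$ | Probability of approving each other candidate |
|---|---|---|
| $1/9$ | yes | $0$ |
| $6/9$ | no | $1/4$ |
| $2/9$ | yes | $3/4$ |

Every candidate has approval probability $1/3$, and every pair has joint approval probability $1/6$. Queries of size two therefore say nothing about the identity of $c^\star$. Yet a ninth of the voters approve only $c^\star$, so for $k\ge9$ every JR committee contains it.

Our approach comes from the work of Gonen et al. (2016) on subspace learning from $r$ out of $d$ attributes. Their objective has degree two in the attributes, so it can be estimated from products of observed entries, whereas single entries can be made uninformative. A passive learner must wait for the right pair to be observed together, and pays a factor $(d/r)^2$. An active learner can tie its observations to its current solution, and at high accuracy it pays only $d/r$.

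JR is a constraint and comes with no objective. We therefore look for the objective of lowest degree whose local optima satisfy it.

**Definition 1.** A real polynomial $g$ is *admissible* if $g(0)=0$, $g(n)=1$, and $0\le g(j)\le1$ for $j=1,\dots,k$. For an integer $h\ge0$, let
$$M_k(h)=\max\{n\,g(1): g\text{ admissible},\ \deg g\le h+1\},\qquad h(k)=\min\{h:M_k(h)>k\}.$$

Each $M_k(h)$ is the value of a small linear program. Since $M_k(0)=1$ and $M_k(k)=n$, we have $1\le h(k)\le k$. Theorem 5 shows that $\lfloor\sqrt k\rfloor\le h(k)\le\bar h$.

Our main result (Corollary 3 and Theorem 6) is that this degree settles the passive problem. Consider algorithms that fail with probability at most $1/(2n)$, which include those that always succeed. If $r<h(k)$, no such algorithm exists, passive or active. If $r\ge h(k)$, the number of exact passive queries needed is
$$\Theta_k\big((d/r)^{h(k)}\big).$$
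For queries of size $r<h(k)$, the best bound that can be guaranteed on $\max_c u(W,c)$ is exactly $1/M_k(r)=\Theta(1/r^2)$. Any fixed positive success probability still requires exponent at least $\lfloor\sqrt k\rfloor$.

In the active setting, $O_k(d/r)$ exact queries suffice whenever $r\ge\bar h$. They also yield extended justified representation (EJR) and optimal average satisfaction (Theorem 10). For sampled queries, we show that the cost of short questionnaires is $2^{\Theta(k/r)}$ (Theorems 12 and 13).

### 1.2 Related Work

The best earlier bounds that we know are those of Halpern et al. (2023). For passive exact queries, they prove lower bounds of $\Omega(d^2)$ for $k\ge2$ and $\Omega(d^3)$ for $k\ge6$. A computer search extends this to $\Omega(d^{11})$ for large $k$. Their upper bound is $O(d^r)$ for $r\ge2k/3$. Their active algorithms require $r>k$, and use $O(dk^2\log k)$ exact queries or $O(dk^6\log k\log d)$ sampled ones. We follow their method of planting a small, locally symmetric election among many candidates. Halpern et al. (2024) study limited queries for ranked ballots.

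Our algorithms optimize Thiele scores, of which Proportional Approval Voting (PAV) is the main example. The swap argument is due to Aziz et al. (2017), who showed that Thiele weights with $\omega(1)=1$ and $\omega(j)\le1/j$ give JR. Its use in local search is due to Aziz et al. (2018). We allow weights that are neither monotone nor nonnegative, and prove that the best weights of a given degree are optimal among all algorithms with that query size.

Square-root thresholds arising from Chebyshev polynomials go back to Linial and Nisan (1990) and Nisan and Szegedy (1994). Bogdanov et al. (2016) developed their duality with locally indistinguishable distributions, and Chierichetti et al. (2024) applied such methods to choice models. Those results concern evaluating a given function. They do not rule out finding a good committee without evaluating its coverage. Indeed, evaluating coverage to within $1/k$ requires degree $\Theta(\sqrt{k\log k})$ (Buhrman et al., 1999), which exceeds $h(k)$.

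For sampled queries, we adapt the tradeoff between degree and coefficient size (Servedio et al., 2012; Bogdanov and Williamson, 2017) and the method of moment-matched mixtures (see Wu and Yang, 2019). Bullins et al. (2016) use indistinguishable distributions to limit regression from few attributes.

The results on voting and polynomial approximation above are quoted from memory, and no proof below relies on them.

## 2 The Passive Setting

We first turn any admissible polynomial into a voting rule that needs only low-order moments. We then bound the degree required and prove that the rule is optimal.

### 2.1 The Partially Observed Thiele Rule (POT)

Let $1\le h\le r$, and let $g$ be admissible of degree at most $h+1$, with $g(1)>0$. The polynomial $ng(j)-j$ vanishes at $0$ and at $n$. Hence
$$\omega(j)=\frac{n\,g(j)-j}{j(n-j)}\tag{1}$$
is a polynomial of degree at most $h-1$. Define
$$\Phi(S)=\mathbb E\sum_{j=1}^{|x|_S}\omega(j),\qquad \Delta_a(S)=\Phi(S)-\Phi(S\setminus\{a\})=\mathbb E\big[x_a\,\omega(|x|_S)\big]\quad(a\in S).\tag{2}$$

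The sum $\omega(1)+\dots+\omega(j)$ is a polynomial in $j$ of degree at most $h$ that vanishes at $0$. Write it as $\sum_{i=1}^h\varphi_i\binom ji$. Since $\binom{|x|_S}{i}=\sum_{T\subseteq S,|T|=i}x^T$,
$$\Phi(S)=\sum_{T\subseteq S,\ 1\le|T|\le h}\varphi_{|T|}\,\mathbb E[x^T].\tag{3}$$

**Algorithm 1 (POT).**

1. Split $[d]$ into $\lceil d/\lfloor r/h\rfloor\rceil$ blocks of size at most $\lfloor r/h\rfloor$. Query every union of $h$ blocks.
2. Read off all moments of order at most $h$, and compute $\Phi$ by (3).
3. Start from any committee. While replacing one member increases $\Phi$, make such a swap. Return the final committee.

### 2.2 Analysis of POT

**Lemma 2.** *Let $\gamma\ge0$. If no swap increases $\Phi(W)$ by more than $\gamma$, then for every $c\notin W$,*
$$u(W,c)\le\frac{1/n+\gamma}{g(1)} .$$

**Proof.** Let $S=W\cup\{c\}$ and $j=|x|_S$. For $a\in S$, set
$$Z_a=\frac1n+\Big(x_a-\frac jn\Big)\omega(j).$$
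Then $\sum_{a\in S}Z_a=1$. If $j\in\{0,n\}$, then $Z_a=1/n$. Otherwise, (1) gives
$$Z_a=\begin{cases}g(j)/j&\text{if }x_a=1,\\(1-g(j))/(n-j)&\text{if }x_a=0.\end{cases}$$
Thus $Z_c\ge0$ always, and $Z_c=g(1)$ when $x_c=1$ and $|x|_W=0$. It follows that $g(1)\,u(W,c)\le\mathbb EZ_c$.

For every $a\in S$,
$$\mathbb E[Z_c-Z_a]=\Delta_c(S)-\Delta_a(S)=\Phi(S\setminus\{a\})-\Phi(W)\le\gamma .$$
Averaging over $a$ gives $\mathbb EZ_c\le1/n+\gamma$. ∎

**Corollary 3.** *Let $1\le h\le r$, and let $g$ attain $M_k(h)$. POT makes at most $(9d/r)^h$ exact queries and returns $W$ with $u(W,c)\le1/M_k(h)$ for all $c\notin W$. For $h=h(k)$, it provides JR. In that case, replacing each exact query by $O_k(\log(d/\delta))$ sampled queries gives JR with probability at least $1-\delta$.*

**Proof.** The number $B$ of blocks satisfies $h\le B\le3hd/r$. Hence there are $\binom Bh\le(eB/h)^h\le(9d/r)^h$ queries, and every set of at most $h$ candidates lies in one of them. Lemma 2 with $\gamma=0$ gives the bound on $u$.

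For $h=h(k)$, there is a $\gamma>0$, depending only on $k$, with $(1/n+\gamma)/g(1)<1/k$. By (3), estimating each moment to an accuracy that depends only on $k$ estimates every $\Phi(W)$ to within $\gamma/2$. Hoeffding's inequality and a union bound over at most $d^h$ moments give the stated number of repetitions. A local optimum of the estimated score then satisfies the hypothesis of Lemma 2. ∎

To estimate $h(k)$, let $T_b$ be the Chebyshev polynomial of degree $b\ge1$, and put
$$F_b(y)=\frac{1-T_b(1-2y)}2,\qquad y_b=\sin^2\frac{\pi}{2b}\le\frac{\pi^2}{4b^2}.$$

**Lemma 4.**

1. *$F_b(\sin^2\theta)=\sin^2(b\theta)$. In particular, $F_b$ maps $[0,1]$ into $[0,1]$, $F_b(0)=0$, and $F_b(y_b)=1$.*
2. *If $b\ge2$ and $0\le v\le1/y_b$, then $F_b(y_bv)\ge v(2-v)$.*
3. *The absolute values of the coefficients of $F_b$ sum to at most $6^b$.*

**Proof.** Part 1 is the identity $T_b(\cos2\theta)=\cos2b\theta$. The same identity shows that each of $T_b-1$ and $T_b+1$ has all its roots in $[-1,1]$, and that the interior roots are double.

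Therefore $1-F_b(y_bv)=(1-v)^2\prod_i(1-v/v_i)$, with every $v_i\ge1$. For $0\le v\le2$, each factor of the product has absolute value at most one, which proves part 2 in this range. For $v>2$, the right-hand side of part 2 is negative.

The roots of $F_b$ are real and nonnegative, so its coefficients alternate in sign. Their absolute values sum to $|F_b(-1)|\le T_b(3)\le(3+\sqrt8)^b\le6^b$. ∎

**Theorem 5.** *For every $h\ge0$,*
$$\min\{n,\,4h^2/\pi^2\}\le M_k(h)\le(h+1)^2 .$$
*Consequently, $\lfloor\sqrt k\rfloor\le h(k)\le\bar h$.*

**Proof.** Let $g$ be admissible of degree at most $h+1$, and let $B(p)=\mathbb E\,g(\mathrm{Bin}(n,p))$. This polynomial has degree at most $h+1$, maps $[0,1]$ into $[0,1]$, and satisfies $B'(0)=ng(1)$. Markov's inequality for polynomials states that a polynomial of degree $D$ mapping $[0,1]$ into $[0,1]$ has derivative at most $D^2$ in absolute value there. This gives the upper bound.

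For the lower bound, we may assume $h\ge1$. Let $\kappa=\min\{y_h,1/n\}$, and set
$$f(j)=F_h(\kappa j),\qquad g(j)=\frac jn+\Big(1-\frac jn\Big)f(j).\tag{4}$$
Then $g$ is admissible, has degree at most $h+1$, and satisfies $g(1)\ge f(1)$. If $\kappa=y_h$, then $f(1)=1$. Otherwise $h\arcsin(n^{-1/2})<\pi/2$, and so
$$f(1)=\sin^2\big(h\arcsin(n^{-1/2})\big)\ge\frac{4h^2}{\pi^2n}.$$

Finally, $M_k(\bar h)=n>k$, while $M_k(h)>k$ forces $h+1>\sqrt k$. ∎

### 2.3 Optimality of POT

**Theorem 6.** *The following statements hold for randomized algorithms with exact queries.*

1. *Let $r\le k$. For every active algorithm, with any number of queries, there is an electorate on which $\max_{c\notin W}u(W,c)\ge1/M_k(r)$ with probability at least $1/n$. In particular, if $r<h(k)$, JR fails with probability at least $1/n$.*
2. *A passive algorithm that provides JR with probability at least $1-1/(2n)$ on every electorate needs at least*
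$$\frac{(d/r)^{h(k)}}{2\binom{n}{h(k)}}$$
*queries.*
3. *Let $D=\lfloor\sqrt k\rfloor$ and $k<G\le d$. A passive algorithm with $N$ queries has worst-case success probability at most $k/G+N\binom GD(r/d)^D$. If $r<D$, every active algorithm has worst-case success probability at most $k/d$.*

Taking $G=\lceil2k/\epsilon\rceil$ in part 3 shows that success probability $\epsilon$ requires $\Omega_{k,\epsilon}((d/r)^{\lfloor\sqrt k\rfloor})$ queries once $d\ge G$.

Call a distribution on $\{0,1\}^G$ *$h$-symmetric* if $\mathbb E[x^T]$ depends only on $|T|$ whenever $|T|\le h$. By inclusion–exclusion, its marginals on at most $h$ coordinates are then unchanged by any relabeling of the candidates. Let $e_1$ be the ballot that approves only candidate $1$. We need $h$-symmetric distributions that give $e_1$ large probability.

**Lemma 7.** *For $0\le h\le k$, there is an $h$-symmetric distribution on $\{0,1\}^n$ with $P(e_1)\ge1/M_k(h)$.*

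**Proof.** For $h=0$, take the point mass at $e_1$. Let $h\ge1$ and write $j=|x|_{[n]}$. Maximize $P(e_1)$ over all distributions on $\{0,1\}^n$ that satisfy
$$\mathbb E\big[(x_1-j/n)\,w(j)\big]=0\quad\text{for every polynomial }w\text{ of degree at most }h-1.\tag{5}$$
The uniform distribution is feasible, so the optimum $\lambda$ is positive. By linear programming duality, some $w$ of degree at most $h-1$ satisfies
$$\lambda+(x_1-j/n)\,w(j)\ge\mathbf 1\{x=e_1\}\quad\text{for all }x.\tag{6}$$

Define
$$g(j)=\frac jn+\frac{j(n-j)\,w(j)}{n^2\lambda}.$$
Then $\deg g\le h+1$, $g(0)=0$ and $g(n)=1$. For $0<j<n$, the left-hand side of (6) equals $\lambda ng(j)/j$ when $x_1=1$, and equals $\lambda n(1-g(j))/(n-j)$ when $x_1=0$. So $g$ is admissible and $\lambda ng(1)\ge1$. Hence $\lambda\ge1/M_k(h)$.

Average an optimal distribution over all permutations of the candidates $2,\dots,n$. This preserves both (5) and $P(e_1)$. For $1\le i\le h$, let $\alpha_i$ be the common value of $\mathbb E[x^T]$ over $i$-sets that contain $1$, and let $\beta_i$ be its common value over the other $i$-sets. The polynomial $w(j)=\binom{j-1}{i-1}$ has degree $i-1$ and satisfies
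$$x_1w(j)=\sum_{|T|=i,\ 1\in T}x^T,\qquad j\,w(j)=i\sum_{|T|=i}x^T .$$
For this $w$, equation (5) becomes
$$(n-i)\binom{n-1}{i-1}\alpha_i=i\binom{n-1}i\beta_i .$$
The two coefficients are equal and positive, so $\alpha_i=\beta_i$. ∎

The second construction extends the example of Section 1.1. It is proved in Appendix A.

**Lemma 8.** *For every integer $1\le D\le\sqrt k$ and every $G>k$, there is a $(D-1)$-symmetric distribution on $\{0,1\}^G$ with $P(e_1)\ge1/k$.*

**Proof of Theorem 6.** Take an $h$-symmetric distribution $P$ on $\{0,1\}^G$, and embed it by a uniformly random injection $\pi:[G]\to[d]$. Nobody approves a candidate outside the image $S$. Put $c^\star=\pi(1)$. If $c^\star\notin W$, then $u(W,c^\star)\ge P(e_1)$.

Condition on $S$ and on the algorithm's random bits. Then $c^\star$ is uniform on $S$. The answer to a query that meets $S$ in at most $h$ candidates is determined by $S$. If all queries are of this kind, the output is independent of $c^\star$, and contains it with probability at most $k/G$. When $r\le h$, this applies to every active algorithm.

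A fixed query meets $S$ in more than $h$ candidates with probability at most $\binom G{h+1}(r/d)^{h+1}$. So a passive algorithm with $N$ queries satisfies
$$\Pr[c^\star\in W]\le\frac kG+\Big(1-\frac kG\Big)N\binom G{h+1}\Big(\frac rd\Big)^{h+1}.\tag{7}$$
Each of these bounds holds on average over $\pi$, and hence for some fixed $\pi$.

For part 1, use Lemma 7 with $h=r$ and $G=n$.

For part 2, use Lemma 7 with $h=h(k)-1$, so that $P(e_1)\ge1/k$. By (7), the failure probability is at least
$$\frac1n\Big(1-N\binom n{h(k)}(r/d)^{h(k)}\Big).$$
Requiring this to be at most $1/(2n)$ gives the claim.

For part 3, use Lemma 8 with $h=D-1$, taking $G=d$ for the statement about active algorithms. ∎

The conditions in Lemmas 7 and 8 are linear in $P$ with rational coefficients, so they have rational solutions. Theorem 6 therefore also holds for finite electorates.

### 2.4 Implementation of POT

An optimal $g$ is found by a linear program with $h+2$ variables and $O(k)$ constraints. When $r\ge\bar h$, we can instead use (4) with $h=\bar h$. Then $g(1)=1$ and $\omega(j)=f(j)/j\in[0,1/j]$, so $0\le\Phi(W)\le H_k$.

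In this case it suffices to accept only swaps that gain more than $1/(2kn)$. Lemma 2 still gives JR, and there are at most $2knH_k$ swaps. Each step examines at most $kd$ committees, and each score is a sum of at most $k^{\bar h}$ moments. The search thus takes $d\cdot k^{O(\sqrt k)}$ arithmetic operations.

## 3 The Active Setting

To test a challenger $c$ against a committee $W$, we need only moments that involve $c$ and members of $W$. An active algorithm can therefore fill part of each query from its current committee, and let the rest range over $[d]$. We give two algorithms of this kind. The first uses exact queries and attains stronger proportionality. The second uses sampled queries.

### 3.1 Certified Proportional Approval Voting (CPAV)

#### 3.1.1 A low-degree certificate

A *group of supporters* of $c$ is a function $\chi$ on ballots with $0\le\chi(x)\le x_c$ and mass $\mu=\mathbb E\chi>0$. Its average satisfaction is $s=\mathbb E[\chi\,|x|_W]/\mu$. We aim for
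$$\mu<\frac{s+1}k\qquad\text{for every }c\notin W\text{ and every group of supporters of }c.\tag{8}$$

Under (8), a group of mass at least $\ell/k$ that agrees on an unelected candidate has average satisfaction above $\ell-1$. For integer $\ell$, some voter in it therefore approves at least $\ell$ members of $W$. This is the axiom EJR+ of Brill and Peters (2023), which implies EJR and JR. The bound on the average also gives the optimal average satisfaction considered by Halpern et al. (2023).

The PAV score is (2) with weights $1/j$. For $a\in S$, its marginal is $m_a(S)=\mathbb E[x_a/|x|_S]$, where $0/0=0$. Low-order moments do not determine this marginal, but they determine a lower bound on it that detects every violation of (8). Let $f(v)=F_{\bar h}(y_{\bar h}v)$. For $c\notin W$, define
$$\Gamma(W,c)=\max_{\ell\in[1,n]}\ \mathbb E\Big[x_c\,\frac{f(j/\ell)}j\Big],\qquad j=1+|x|_W .$$

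**Lemma 9.** *$\Gamma(W,c)$ is determined by the moments $\mathbb E[x_cx^T]$ with $T\subseteq W$ and $|T|<\bar h$. For every group of supporters of $c$,*
$$\frac\mu{s+1}\le\Gamma(W,c)\le m_c(W\cup\{c\}).$$

**Proof.** Since $f(0)=0$, the ratio $f(j/\ell)/j$ is a polynomial in $j$ of degree less than $\bar h$. This gives the first claim.

Since $y_{\bar h}\le1/n$, Lemma 4 gives $\max\{0,v(2-v)\}\le f(v)\le1$ on $[0,n]$. The upper bound on $\Gamma$ follows. For the lower bound, take $\ell=s+1$, so that $\mathbb E[\chi j]=\mu\ell$. Then
$$\Gamma(W,c)\ge\mathbb E\Big[\chi\,\frac{f(j/\ell)}j\Big]\ge\mathbb E\Big[\chi\Big(\frac2\ell-\frac j{\ell^2}\Big)\Big]=\frac\mu\ell .\qquad∎$$

The lemma has a consequence for imputation. Let $P'$ be any electorate that agrees with $P$ on all moments of order at most $\bar h$. A local optimum $W$ of PAV for $P'$ has $m_c(W\cup\{c\})\le1/n$ under $P'$, because this is the smallest of $n$ marginals that sum to at most one. Both electorates have the same $\Gamma$, so $W$ satisfies (8) for the true electorate $P$.

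#### 3.1.2 Analysis of CPAV

The certificate identifies a candidate to add, but not a member to remove. CPAV tries every removal.

**Algorithm 2 (CPAV).** Place any committee in a first-in, first-out queue, and repeat:

1. Remove the first committee $W$, and compute $\Gamma(W,c)$ for all $c\notin W$.
2. If all these values are below $1/k$, return $W$.
3. Otherwise, choose one $c$ with $\Gamma(W,c)\ge1/k$. Append the $k$ committees obtained by replacing a member of $W$ with $c$.

**Theorem 10.** *If $r\ge\bar h$, CPAV returns a committee satisfying (8), using $O_k(d/r)$ exact active queries. It can also be run from at most $(9d/r)^{\bar h}$ exact passive queries.*

**Proof.** By Lemma 9, any returned committee satisfies (8).

In step 3, let $S=W\cup\{c\}$. We have $m_c(S)\ge1/k$ and $\sum_{a\in S}m_a(S)\le1$. So some $a\in W$ has $m_a(S)\le1/k-1/k^2$, and replacing $a$ raises the PAV score by at least $1/k^2$. That score lies in $[0,H_k]$. The breadth-first search therefore stops at depth at most $k^2H_k$, after examining $O_k(1)$ committees.

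To examine $W$, take each $T\subseteq W$ with $|T|<\bar h$. Query it together with each block of a partition of $[d]$ into blocks of size at most $r-\bar h+1$. Since $r-\bar h+1\ge r/\bar h$, this takes at most $2^k\lceil\bar hd/r\rceil$ queries. Alternatively, step 1 of POT supplies all the required moments. ∎

The dependence on $d/r$ is optimal. If all voters approve only one uniformly random candidate, an algorithm with $N$ queries elects it with probability at most $(Nr+k)/d$.

### 3.2 Sampled Swap Search (SSS)

We now assume that each query is answered by one voter, and that $\bar h\le r\le k$.

#### 3.2.1 Weights with small coefficients

The coefficients of $\omega$ govern the variance of its estimator. A larger query size lets us make them smaller.

**Lemma 11.** *There is a polynomial $f$ with $f(0)=0$, $f(1)=1$, and $0\le f\le1$ on $[0,n]$, such that*
$$\omega(j):=\frac{f(j)}j=\sum_{i=0}^{r-1}\alpha_i\Big(1-\frac jn\Big)^i,\qquad\sum_i|\alpha_i|\le R:=12^{9n/r}.$$

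**Proof.** We choose positive integers $b,t$ with
$$bt\le r,\qquad b\le9n/r,\qquad y_b\le1-(1-1/n)^t .$$
If $r^2<8n$, take $b=\bar h$ and $t=1$. Otherwise, take $b=\lceil8n/r\rceil\le r$ and $t=\lfloor r/b\rfloor$. In this case $n\ge t\ge r/(2b)\ge4n/b^2$, so
$$1-(1-1/n)^t\ge(1-e^{-1})\frac tn\ge\frac{4(1-e^{-1})}{b^2}\ge\frac{\pi^2}{4b^2}\ge y_b .$$

Put $z=1-j/n$ and $\kappa=y_b/(1-(1-1/n)^t)\le1$. Define $f(j)=F_b(\kappa(1-z^t))$. By Lemma 4, $f$ has the required values and range. Writing $F_b(y)=\sum_{i=1}^b\beta_iy^i$ and using $j=n(1-z)$, we obtain
$$\omega(j)=\frac{1+z+\dots+z^{t-1}}n\sum_{i=1}^b\beta_i\kappa^i(1-z^t)^{i-1}.$$
This polynomial in $z$ has degree at most $bt-1$. By Lemma 4, its coefficients have absolute sum at most $(t/n)\,6^b2^b\le12^b$. ∎

Use these weights in (2). Let $|S|=n$ and $a\in S$. Draw $c_1,\dots,c_{r-1}$ independently and uniformly from $S$, and ask one voter about $a,c_1,\dots,c_{r-1}$. The estimator
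$$\widehat\Delta_a(S)=x_a\sum_{i=0}^{r-1}\alpha_i\prod_{l=1}^i(1-x_{c_l})\tag{9}$$
has absolute value at most $R$. Given $x$, the $i$-th product has mean $(1-|x|_S/n)^i$. Hence (9) is unbiased for $\Delta_a(S)$.

**Algorithm 3 (SSS).** Set $\epsilon=1/(8kn)$ and start from any committee $W$. Repeat the following steps at most $\lfloor2knH_k\rfloor+1$ times, forming each estimate by averaging fresh copies of (9).

1. Estimate $\Delta_c(W\cup\{c\})$ for every $c\notin W$.
2. If all estimates are below $1/k-\epsilon$, return $W$.
3. Otherwise, choose $c$ whose estimate is at least $1/k-\epsilon$, and put $S=W\cup\{c\}$.
4. Estimate $\Delta_a(S)$ for every $a\in S$. Remove from $S$ a candidate with the smallest estimate to obtain the new $W$.

If the loop ends without returning, return the current committee.

#### 3.2.2 Analysis of SSS

**Theorem 12.** *Let $\bar h\le r\le k$. With probability at least $1-\delta$, SSS provides JR, and it uses*
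$$2^{O(k/r)}\cdot dk^6\log k\,\log(d/\delta)$$
*sampled queries.*

**Proof.** The algorithm forms $O(dk^2\log k)$ estimates. By Hoeffding's inequality, applied conditionally on the past, $O(R^2\epsilon^{-2}\log(d/\delta))$ voters per estimate make all of them accurate to within $\epsilon$ with probability at least $1-\delta$. This gives the stated total. Suppose that all estimates are accurate.

Since $\omega(1)=1$ and $\omega(j)\ge0$ for $1\le j\le n$, we have $u(W,c)\le\Delta_c(W\cup\{c\})$. So a committee returned in step 2 provides JR.

In step 3, $\Delta_c(S)\ge1/k-2\epsilon$. Also $\sum_{a\in S}\Delta_a(S)=\mathbb Ef(|x|_S)\le1$, so the removed candidate has marginal at most $1/n+2\epsilon$. The score therefore increases by at least
$$\frac1k-\frac1n-4\epsilon=\frac1{2kn}.$$
As $0\le\Phi(W)\le H_k$, the algorithm returns in step 2 within the allowed number of iterations. ∎

The exponential factor is necessary, as we prove in Appendix B.

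**Theorem 13.** *Let $\sqrt k\le r\le k$ and $d\ge3k$. An active algorithm that provides JR with probability at least $2/3$ on every electorate needs at least*
$$\frac d{24r}\,2^{k/(22r)}$$
*sampled queries.*

### 3.3 Comparison between the passive and the active bounds

Adaptivity does not lower the smallest usable query size, which is $h(k)$ in both settings. For fixed $k$ and $r\ge\bar h$, it lowers the number of exact queries from order $(d/r)^{h(k)}$ to order $d/r$.

Sampling introduces a second threshold. Suppose that $d\ge3k$ and that $d$ is polynomial in $k$. Questionnaires of length $\Theta(\sqrt k)$ carry enough information for JR. By Theorems 12 and 13, however, polynomially many voters suffice if and only if $r=\Omega(k/\log k)$.

## 4 Discussion

One extremal problem for polynomials determines both the smallest query size for JR and the exponent of its passive query complexity. Its feasible polynomials are voting rules, and its dual solutions are electorates that conceal a minority.

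Some questions remain. Although $h(k)$ is computable for every $k$, we have not determined the asymptotic behavior of $h(k)/\sqrt k$ between $1$ and $\pi/2$. For EJR, we place the passive exponent between $h(k)$ and $\bar h$, and do not know whether it equals $h(k)$. Finally, CPAV may examine $k^{O(k^2\log k)}$ committees. It would be useful to obtain guarantee (8) with the sample complexity of SSS.

## Appendix A. Proof of Lemma 8

Let $\rho=D^2/k\le1$, $p_i=\sin^2(i\pi/2D)$ and $q_i=\rho p_i$. There are $D$ voter types, $i=0,\dots,D-1$, with probabilities proportional to
$$\nu_0=\frac12,\qquad\nu_i=\frac{1-p_i}{1-q_i}\quad(i>0\text{ even}),\qquad\nu_i=\frac{1-p_i}{q_i}\quad(i\text{ odd}).$$
A voter of type $i$ has $x_1=\xi_i:=\mathbf 1\{i\text{ even}\}$, and approves each other candidate independently with probability $q_i$.

**Symmetry.** For $0\le l<D$, we have $\sum_{i=0}^{2D-1}(-1)^i\cos(li\pi/D)=0$. Since $p_i=(1-\cos(i\pi/D))/2$, every polynomial $v$ of degree less than $D$ satisfies
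$$\tfrac12v(0)+\sum_{i=1}^{D-1}(-1)^iv(p_i)+\tfrac12(-1)^Dv(1)=0 .$$
Taking $v(p)=(1-p)(\rho p)^l$ gives
$$\sum_{i=0}^{D-1}\nu_i(\xi_i-q_i)\,q_i^{\,l}=0\qquad(0\le l\le D-2),\tag{10}$$
with the convention $0^0=1$. Up to the common normalization, a moment of order $l+1$ equals $\sum_i\nu_i\xi_iq_i^l$ if it involves candidate $1$, and $\sum_i\nu_iq_i^{l+1}$ otherwise. By (10), these agree whenever $l+1\le D-1$.

**Mass of the minority.** The even types have total weight at most $\frac12+\lfloor\frac{D-1}2\rfloor\le D/(2\rho)$. For the odd types, apply the identity
$$\sum_{l=0}^{D-1}\csc^2(\theta+l\pi/D)=D^2\csc^2(D\theta)$$
at $\theta=\pi/2D$. Subtracting $D$ and using the symmetry $i\leftrightarrow2D-i$ gives
$$\sum_{i<D,\ i\text{ odd}}\nu_i=\frac1\rho\sum_{i<D,\ i\text{ odd}}\cot^2\frac{i\pi}{2D}=\frac{D^2-D}{2\rho}.$$
The total weight is therefore at most $D^2/(2\rho)=k/2$. Type $0$ has weight $1/2$ and always casts the ballot $e_1$. Hence $P(e_1)\ge1/k$. ∎

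## Appendix B. Proof of Theorem 13

Let $D=\max\{1,\lfloor k/(22r)\rfloor\}\le\sqrt k$. For $c\in[d]$, let $P_c$ be the electorate of Appendix A on $d$ candidates, with $c$ in the role of candidate $1$. Every JR committee for $P_c$ contains $c$. Let $P_0$ have the same type probabilities, but let a voter of type $i$ approve every candidate independently with probability $q_i$.

A query that omits $c$ has the same answer distribution under $P_c$ and $P_0$. We claim that, for a query containing $c$, the two distributions are at total variation distance at most $\eta=2^{2-D}$.

This is trivial for $D=1$, so assume $D\ge2$. Let the query contain $r'<r$ other candidates, and put $\sigma_i=\nu_i(\xi_i-q_i)/\sum_l\nu_l$. Then $\sum_i|\sigma_i|\le1$. For a given answer $y$ on the other candidates, the differences in probability at $x_c=1$ and at $x_c=0$ are opposite. The distance therefore equals
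$$\sum_{y\in\{0,1\}^{r'}}\Big|\sum_i\sigma_i\,q_i^{|y|}(1-q_i)^{r'-|y|}\Big| .$$

Expand in powers of $q_i$. Summed over $y$, the absolute values of the coefficients of the $l$-th power total $\binom{r'}l2^l$. The powers $l\le D-2$ cancel by (10), and $q_i\le\rho$. The distance is thus at most
$$\sum_{l\ge D-1}\binom{r'}l(2\rho)^l\le\sum_{l\ge D-1}\Big(\frac{2erD^2}{kl}\Big)^l\le\sum_{l\ge D-1}2^{-l}=\eta .$$
The last inequality uses $l\ge D/2$ and $4erD/k\le4e/22<1/2$. This proves the claim.

Consider an algorithm with at most $N$ queries, and let $N_c$ count those that contain $c$. Couple its runs under $P_0$ and $P_c$ until their answers first differ. By the claim,
$$\Pr\nolimits_c[c\in W]\le\Pr\nolimits_0[c\in W]+\eta\,\mathbb E_0N_c .$$
Averaging over $c$ gives $2/3\le k/d+\eta Nr/d$. Since $d\ge3k$,
$$N\ge\frac d{3r\eta}=\frac{d\,2^D}{12r}\ge\frac d{24r}\,2^{k/(22r)} .\qquad∎$$

## References

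H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, and T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare*, 2017.

H. Aziz, E. Elkind, S. Huang, M. Lackner, L. Sánchez-Fernández, and P. Skowron. On the complexity of extended and proportional justified representation. *AAAI*, 2018.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

A. Bogdanov and C. Williamson. Approximate bounded indistinguishability. *ICALP*, 2017.

M. Brill and J. Peters. Robust and verifiable proportionality axioms for multiwinner voting. *EC*, 2023.

H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

B. Bullins, E. Hazan, and T. Koren. The limits of learning with missing data. *NIPS*, 2016.

F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.

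A. Gonen, D. Rosenbaum, Y. C. Eldar, and S. Shalev-Shwartz. Subspace learning with partial information. *Journal of Machine Learning Research*, 17, 2016.

D. Halpern, S. Hossain, and J. Tucker-Foltz. Computing voting rules with elicited incomplete votes. *EC*, 2024.

D. Halpern, G. Kehne, A. D. Procaccia, J. Tucker-Foltz, and M. Wüthrich. Representation with incomplete votes. *AAAI*, 2023.

N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

R. Servedio, L.-Y. Tan, and J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. *COLT*, 2012.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.
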